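# A Sharp Threshold for Distributed Ranking of Generative Models via the Fréchet Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are commonly ranked by their Fréchet distance (FD) to a reference dataset. When the reference data are divided among heterogeneous clients, averaging the clients' FD scores can reverse the centralized ranking. Collecting their covariance matrices avoids this, but costs order $d^2$ numbers per client in embedding dimension $d$. We determine what a single round of communication can achieve between these extremes, and find a sharp threshold at $2+\sqrt2$. For any two models, there is one scalar score whose average over the clients orders them correctly whenever their centralized FD values differ by a factor larger than $2+\sqrt2$. The same factor is attainable for any finite list of models, with a number of scores independent of $d$. Conversely, for every smaller factor and every $\beta>0$, every one-round protocol needs messages longer than $d^{2-\beta}$ bits. This holds for two public models, a sufficiently large constant number of clients, and arbitrary nonlinear randomized messages. The same lower bound applies to estimating the centralized FD within any constant factor.

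## 1 Introduction

Choosing among trained generative models requires a score that compares their outputs with real data. The Fréchet distance (Heusel et al., 2017) and the kernel distance (KD; Bińkowski et al., 2018) are two standard choices. Both are normally computed with the whole reference set in one place. In federated learning, that set is spread over clients with different distributions, and the server must rank the models from their reports.

Wang, Farnia, Lin, Shen and Yu (2023) studied this problem. They showed that the average of the clients' KD scores gives exactly the centralized KD ranking. They also showed that the corresponding statement fails for FD, and argued that other aggregations of the local FD scores fail too.

This leaves open whether the centralized FD ranking is expensive to obtain, or whether local FD scores are just the wrong thing to report. A client could send a different score, a random projection of its covariance, its leading eigenvectors, or any other summary. For the usual dimension $d=2048$, there is a wide range between one score and the roughly two million entries of a covariance matrix.

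We answer this question for one-round protocols. Call a ranking *$\alpha$-consistent* if it correctly orders every pair of models whose centralized FD values differ by a factor larger than $\alpha$. Averaging local FD scores is not $\alpha$-consistent for any finite $\alpha$. We show that averaging a different score achieves $\alpha=2+\sqrt2\approx3.414$, and that any improvement requires almost the communication needed to send the covariances. Our contributions are the following.

- We show that one averaged score is $(2+\sqrt2)$-consistent for any given pair of models, with no assumptions on dimension, conditioning or heterogeneity (Theorem 1).
- We obtain the same factor for a complete ordering of any finite list of models (Theorem 2).
- We prove that every smaller factor requires nearly quadratic messages (Theorem 3).
- We prove that shorter messages cannot even distinguish a nearly isotropic pooled covariance from one of nearly low rank. This rules out constant-factor estimation of FD (Theorem 4).

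## 2 Related Work

The closest work is Wang et al. (2023), whose setting we adopt. Their negative results concern local evaluation scores and give no bound for other messages. Chen, Li, Tian and Zhu (2026) study the sample complexity of estimating FD. In our problem the clients know their moments exactly, and the only constraint is communication.

Comparing two candidates through one test function is a classical idea in robust statistics. The Scheffé test achieves the factor $3$ in total variation (Devroye and Lugosi, 2001), and Bousquet, Kane and Moran (2019) show that this factor is optimal for selecting a candidate. For centered distributions with diagonal covariances, FD reduces to a squared Hellinger distance. In that setting, the test of Baraud (2011) gives the factor $3+2\sqrt2$, and Modak (2025) gives the lower bound $\sqrt2/(\sqrt2-1)=2+\sqrt2$ for testing from samples. Our constant has therefore appeared before as a commutative lower bound, and our two hard models are the matrix analogue of two distributions with disjoint supports. We attain the constant for noncommuting covariances and for many models, and prove that it is a communication threshold.

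Another line of work concerns sketches of the nuclear norm. It includes Li, Nguyen and Woodruff (2014), the almost linear streaming lower bounds of Li and Woodruff (2016), and the near-optimal bounds for real linear sketches of Yang (2026). These do not give our lower bound. Our clients hold positive semidefinite summands, and each may process its summand nonlinearly.

Our proof borrows moment matching of multiplicities from the distinct-elements lower bound of Raskhodnikova, Ron, Shpilka and Smith (2009). Its use of hypercontractivity to study a vector in a random subspace follows Klartag and Regev (2011). The additional difficulty is that our messages are much longer than $d$ bits, so they can reveal a great deal about each hidden vector.

## 3 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. A *contraction* is a matrix of operator norm at most one. All data distributions have finite second moments.

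If $P$ has mean $\mu$ and covariance $C$, and a model $G$ has mean $\nu$ and covariance $\Sigma$, then

$$
\mathrm{FD}(P,G)=|\mu-\nu|^2+\operatorname{Tr}C+\operatorname{Tr}\Sigma-2\|C^{1/2}\Sigma^{1/2}\|_* .
$$

Its square root is the 2-Wasserstein distance between the Gaussians with these moments.

There are $k$ clients with distributions $P_1,\dots,P_k$ and public weights $\lambda_a\ge0$ summing to one. Following Wang et al. (2023), we set

$$
\mathrm{FD}_{\rm all}(G)=\mathrm{FD}\Big(\sum_a\lambda_aP_a,\,G\Big),\qquad
\mathrm{FD}_{\rm avg}(G)=\sum_a\lambda_a\mathrm{FD}(P_a,G).
$$

The models $G_1,\dots,G_N$ are known to everyone. In a *one-round protocol*, each client sends one message to the server without seeing the other messages. A message may be any measurable function of the client's distribution, the models, and public and private randomness. Computation is unrestricted.

A protocol is *$\alpha$-consistent* if, on every input and with probability at least $2/3$, its output order places $G_i$ before $G_j$ for all pairs with $\alpha\,\mathrm{FD}_{\rm all}(G_i)<\mathrm{FD}_{\rm all}(G_j)$. Throughout,

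$$
\kappa=2+\sqrt2,\qquad\text{so that}\qquad \kappa^2=2(\kappa-1)^2 .
$$

## 4 FD-based Ranking in Distributed Contexts

We first describe what averaged scores achieve, and then show that much longer messages do no better. All proofs are in the Appendix.

### 4.1 Ranking by Averaged Scores

**Theorem 1.** *For any two models $G_1,G_2$ on $\mathbb R^d$, there is a polynomial $\psi$ of degree at most two such that, for every distribution $P$,*

$$
\mathrm{FD}(P,G_1)-\kappa\,\mathrm{FD}(P,G_2)\;\le\;\mathbb E_P\psi\;\le\;\kappa\,\mathrm{FD}(P,G_1)-\mathrm{FD}(P,G_2).
\tag{1}
$$

*Consequently, placing $G_1$ first exactly when $\sum_a\lambda_a\mathbb E_{P_a}\psi<0$ is $\kappa$-consistent.*

As with KD, the server needs only the average of the reported scores.

**Remark 1.** The scores need little precision. Suppose the centralized values differ by a factor of at least $\kappa+\varepsilon$, where $0<\varepsilon\le1$. By (1) and the triangle inequality for $\sqrt{\mathrm{FD}}$, the average score has absolute value at least $\varepsilon\,\mathrm{FD}(G_1,G_2)/(4\kappa+4\varepsilon)$. Inequality (1) also bounds each client's score. Hence $O(\log(2+\Delta/\varepsilon))$ bits per client suffice, where $\Delta=\max_{a,i}\mathrm{FD}(P_a,G_i)/\mathrm{FD}(G_1,G_2)$.

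With more than two models, pairwise comparisons may form cycles. Additional scores remove this problem without any loss in the factor.

**Theorem 2.** *For any $N$ models, a deterministic $\kappa$-consistent ranking can be computed from the pooled expectations of at most $3\,N!$ polynomials of degree at most two. For $0<\varepsilon\le1$, a $(\kappa+\varepsilon)$-consistent ranking can be computed from $N^{O(1/\varepsilon)}$ such expectations.*

### 4.2 Ranking Below the Threshold

**Theorem 3.** *Let $1\le\alpha<\kappa$ and $0<\beta<1$. There is $k_0$ such that the following holds for every fixed $k\ge k_0$ and all sufficiently large $d$. For $k$ equally weighted clients and the two models*

$$
G_1=\mathcal N(0,I_d\oplus0),\qquad G_2=\mathcal N(0,0\oplus I_d)
$$

*on $\mathbb R^{2d}$, no one-round protocol with messages of at most $d^{2-\beta}$ bits is $\alpha$-consistent. This remains true if every client is promised to have mean zero and a covariance of trace at most $2d$.*

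Under this promise, $\Delta\le3/2$ in Remark 1. On the same family of inputs, therefore, the cost jumps from a constant number of bits above $\kappa$ to nearly $d^2$ bits below it. The exponent $2$ cannot be raised, since first and second moments determine $\mathrm{FD}_{\rm all}$.

Theorem 3 follows from an indistinguishability statement. In it, client $a$ holds $\mathcal N(0,C_a)$. Equivalently, it may hold the $2d$ data points $\pm\sqrt d\,C_a^{1/2}e_i$, which have the same moments.

**Theorem 4.** *Let $\varepsilon,\beta\in(0,1)$. There is $k_0$ such that, for every fixed $k\ge k_0$, there are distributions $\mathcal D_0,\mathcal D_1$ on $k$-tuples $(C_1,\dots,C_k)$ of $d\times d$ covariance matrices with the following properties as $d\to\infty$.*

1. *With probability $1-o(1)$, we have $\operatorname{Tr}C_a\le2d$ for all $a$, and $C=\frac1k\sum_aC_a$ satisfies $|\operatorname{Tr}C-d|\le\varepsilon d$ and*
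$$
\operatorname{Tr}C^{1/2}\ge(1-\varepsilon)d\ \text{ under }\mathcal D_0,\qquad
\operatorname{Tr}C^{1/2}\le\varepsilon d\ \text{ under }\mathcal D_1 .
$$
2. *Uniformly over one-round protocols with messages of at most $d^{2-\beta}$ bits, the server's views under $\mathcal D_0$ and $\mathcal D_1$ have total variation distance $O(d^{-\beta/4})$.*

For the model $\mathcal N(0,I_d)$, the centralized FD is at most $3\varepsilon d$ in the first case and at least $(2-3\varepsilon)d$ in the second. Such protocols thus cannot estimate FD within any prescribed constant factor.

The construction distributes Gaussian vectors among the clients, each of whom sees only the sum of the outer products of its vectors. Under $\mathcal D_0$, most vectors belong to one client. Under $\mathcal D_1$, most are shared, up to small noise, by many clients. The sharing patterns have the same law on every small set of clients. The main work is to show that the correlation a shared vector creates among $u$ messages is $O(d^{-\beta u/4})$.

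## 5 Numerical Illustration

We give a closed-form example. In $\mathbb R^2$, take $G_1=\mathcal N(0,\operatorname{diag}(1,0))$ and $G_2=\mathcal N(0,\operatorname{diag}(0,1))$. Then $\psi(x)=(\kappa-1)(x_2^2-x_1^2)$ satisfies (1). Indeed, if $P$ has mean $\mu$ and coordinate standard deviations $\sigma_1,\sigma_2$, the slack in the upper inequality is

$$
2(\kappa-1)\mu_1^2+(\kappa-1)(\sqrt2\,\sigma_1-1)^2+2\sigma_2\ge0 .
$$

The lower inequality is symmetric.

For two equally weighted clients with distributions $\mathcal N((\pm1,0),\operatorname{diag}(0,0.01))$, the scores are as follows.

| Model | FD-all | FD-avg |
|---|---|---|
| $G_1$ | 0.01 | 2.01 |
| $G_2$ | 1.81 | 1.81 |

FD-avg selects the model whose centralized score is 181 times larger, and this ratio is unbounded as the variance $0.01$ tends to zero. The average of $\psi$ is $-0.99(\kappa-1)$, which selects $G_1$.

## 6 Conclusion

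One-round ranking by the Fréchet distance has a sharp threshold at $2+\sqrt2$. Averaged scores reach it, and messages of $d^{2-\beta}$ bits cannot pass it. Our lower bound is asymptotic, and its number of clients grows as the factor approaches the threshold or as $\beta$ decreases. We leave open the threshold for a prescribed small number of clients, the effect of further rounds, and the least number of scores needed in Theorem 2.

## References

- Y. Baraud. Estimator selection with respect to Hellinger-type risks. *Probability Theory and Related Fields*, 2011.
- M. Bińkowski, D. Sutherland, M. Arbel, A. Gretton. Demystifying MMD GANs. *ICLR*, 2018.
- O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.
- Z. Chen, J. Li, K. Tian, Y. Zhu. Sample-optimal estimation of the Fréchet inception distance. arXiv:2610.07114, 2026.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
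- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- M. Heusel, H. Ramsauer, T. Unterthiner, B. Nessler, S. Hochreiter. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. *NeurIPS*, 2017.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.
- B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- Y. Li, H. Nguyen, D. Woodruff. On sketching matrix norms and the top singular vector. *SODA*, 2014.
- Y. Li, D. Woodruff. On approximating functions of the singular values in a stream. *STOC*, 2016.
- E. Modak. On robust hypothesis testing with respect to Hellinger distance. Preprint, 2025.
- S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.
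- R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton, 1970.
- Z. Wang, F. Farnia, Z. Lin, Y. Shen, B. Yu. Consistent distributed ranking of generative models via kernel distances. arXiv:2310.11714, 2023.
- L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

The constant $\kappa$ comes from the following matrix inequality.

**Lemma 1.** *For any $d\times d$ contractions $E,F$, there is a contraction $W$ such that*

$$
(\kappa E-FW)(\kappa E-FW)^\top\preceq(\kappa-1)^2\,(I+EE^\top-FF^\top).
$$

*Proof.* The statement is unchanged if $E$ and $F$ are multiplied on the right by orthogonal matrices. By the singular value decomposition, we may assume $E^\top F=D=\operatorname{diag}(t_i)$ with $0\le t_i\le1$. Put

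$$
g_i=\frac{t_i}{2+\sqrt2\,t_i}\in[0,1/\kappa],\qquad \Gamma=\operatorname{diag}(g_i),\qquad W=\kappa\Gamma .
$$

Since $\kappa^2=2(\kappa-1)^2$, the claim reads $HJH^\top\preceq I$, where$$
H=[E\ \ F],\qquad J=\begin{pmatrix}I&-2\Gamma\\-2\Gamma&I+2\Gamma^2\end{pmatrix}\succ0 .
$$

Equivalently, $H^\top H\preceq J^{-1}$. We have $H^\top H\preceq\begin{pmatrix}I&D\\D&I\end{pmatrix}$, so it suffices to compare $2\times2$ blocks. Dropping the index $i$ and using $t(1-2g^2)=2g(1+\sqrt2g)$, we find

$$
\begin{pmatrix}1&-2g\\-2g&1+2g^2\end{pmatrix}^{-1}-\begin{pmatrix}1&t\\t&1\end{pmatrix}
=\frac{2g^2}{1-2g^2}\begin{pmatrix}2&-\sqrt2\\-\sqrt2&1\end{pmatrix}\succeq0.\qquad\square
$$

**Lemma 2.** *Let $G_1,\dots,G_\ell$ be models, with indices taken modulo $\ell$. There are polynomials $\psi_i$ of degree at most two such that, for every $P$,*

$$
\mathbb E_P\psi_i\le\kappa\,\mathrm{FD}(P,G_i)-\mathrm{FD}(P,G_{i+1}),\qquad \sum_i\mathbb E_P\psi_i\ge0 .
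$$

*Proof.* Let $G_i$ have mean $\nu_i$ and covariance $A_i^2$, with $A_i\succeq0$. Parametrize the moments of $P$ by $\mu$ and $S=\mathbb E_Pxx^\top$. They range over the convex set where $C=S-\mu\mu^\top\succeq0$, which has nonempty interior. Define

$$
\phi_i(C)=\min_{\|V\|\le1}\big\|C^{1/2}(\kappa A_i-A_{i+1}V)\big\|_*
$$

and

$$
\Phi_i=\kappa|\mu-\nu_i|^2-|\mu-\nu_{i+1}|^2+(\kappa-1)\operatorname{Tr}C+\kappa\|A_i\|_F^2-\|A_{i+1}\|_F^2-2\phi_i(C).
$$

The triangle inequality gives $\phi_i(C)\ge\kappa\|C^{1/2}A_i\|_*-\|C^{1/2}A_{i+1}\|_*$. Hence

$$
\Phi_i\le\kappa\,\mathrm{FD}(P,G_i)-\mathrm{FD}(P,G_{i+1}).
$$

Each $\Phi_i$ is convex in $(\mu,S)$. Indeed, $\Phi_i+2\phi_i$ is affine. The function $\|C^{1/2}U\|_*=\operatorname{Tr}(U^\top CU)^{1/2}$ is concave and nondecreasing in $C$, while $C$ is matrix concave in $(\mu,S)$. Taking a minimum preserves concavity.

We claim that $\sum_i\Phi_i\ge0$. Write $B_i=C^{1/2}A_i$. By duality of the nuclear and operator norms and the minimax theorem,

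$$
\phi_i(C)=\max_{\|E\|\le1}\big(\kappa\langle E,B_i\rangle-\|B_{i+1}^\top E\|_*\big).
$$

Let $E_i$ attain this maximum. Apply Lemma 1 to $(E_i,E_{i-1})$ to obtain $W_i$, and put $Z_i=\kappa E_i-E_{i-1}W_i$. Since $\|B_i^\top E_{i-1}\|_*\ge\langle E_{i-1}W_i,B_i\rangle$,

$$
2\sum_i\phi_i(C)\le2\sum_i\langle Z_i,B_i\rangle
\le\sum_i\Big((\kappa-1)\|A_i\|_F^2+\frac{\operatorname{Tr}(CZ_iZ_i^\top)}{\kappa-1}\Big).
$$

The bounds of Lemma 1 telescope to $\sum_iZ_iZ_i^\top\preceq\ell(\kappa-1)^2I$. Therefore

$$
\sum_i\Phi_i\ge(\kappa-1)\sum_i|\mu-\nu_i|^2\ge0 .
$$

For proper convex functions whose domains share an interior point, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained (Rockafellar, 1970, Theorem 16.4). Applied at zero, this gives $y_i$ with $\sum_iy_i=0$ and $\sum_i\Phi_i^*(y_i)\le0$. The affine functions $\langle y_i,\cdot\rangle-\Phi_i^*(y_i)$ lie below $\Phi_i$ and have nonnegative sum. Finally, every affine function of $(\mu,S)$ is the expectation of a polynomial of degree at most two. $\square$

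Theorem 1 follows by taking $\ell=2$ and $\psi=\psi_1$. The lower inequality in (1) comes from $\mathbb E_P\psi_1\ge-\mathbb E_P\psi_2$. $\square$

### A.2 Proof of Theorem 2

For every directed cycle of distinct models, the clients report the expectations of the polynomials in Lemma 2. There are at most $\sum_{\ell=2}^N N!/(N-\ell)!\le3\,N!$ of them.

Call a distribution *compatible* if it has the reported pooled expectations. Draw an arrow $i\to j$ if some compatible $P$ satisfies $\kappa\,\mathrm{FD}(P,G_i)<\mathrm{FD}(P,G_j)$. If the arrows formed a cycle, every pooled expectation associated with that cycle would be negative, contradicting Lemma 2. The server can therefore output a topological order. Since the true pooled distribution is compatible, this order is $\kappa$-consistent.

For the second statement, use only cycles of length at most

$$
\ell_0=\lceil\kappa(\kappa+\varepsilon)/\varepsilon\rceil+2,
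$$

and define arrows with $\kappa+\varepsilon$ in place of $\kappa$. Cycles of length at most $\ell_0$ are excluded as before.

Suppose there is a longer simple cycle. For each of its arrows $e=(i,j)$, choose a witness $P_e$ and put $\delta_e=\mathrm{FD}(P_e,G_j)>0$. Then

$$
\kappa\,\mathrm{FD}(P_e,G_i)-\mathrm{FD}(P_e,G_j)\le-\frac{\varepsilon\delta_e}{\kappa+\varepsilon}.
$$

Take $\ell_0-1$ consecutive arrows ending with an arrow $e_*$ of smallest $\delta_e$, and close this path into a cycle of length $\ell_0$. Evaluating at $P_{e_*}$ shows that the pooled expectation attached to the closing edge is at most $\kappa\delta_{e_*}$. The expectations for this shorter cycle thus sum to at most

$$
\Big(\kappa-\frac{(\ell_0-1)\varepsilon}{\kappa+\varepsilon}\Big)\delta_{e_*}<0,
$$

which contradicts Lemma 2. $\square$

### A.3 Proof of Theorem 3

Choose $\varepsilon>0$ so that $\alpha(2-\sqrt2+3\varepsilon)<2-3\varepsilon$. This is possible because $2/(2-\sqrt2)=\kappa$.

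Using Theorem 4, draw $(C_a)\sim\mathcal D_0$ and $(C_a')\sim\mathcal D_1$ independently, with averages $C$ and $C'$. Give client $a$ mean zero and covariance $\frac12(C_a\oplus C_a')$. With probability $1-o(1)$, the trace promise holds and

$$
\begin{aligned}
\mathrm{FD}_{\rm all}(G_1)&=d+\tfrac12\operatorname{Tr}(C+C')-\sqrt2\operatorname{Tr}C^{1/2}\le(2-\sqrt2+3\varepsilon)d,\\
\mathrm{FD}_{\rm all}(G_2)&=d+\tfrac12\operatorname{Tr}(C+C')-\sqrt2\operatorname{Tr}(C')^{1/2}\ge(2-3\varepsilon)d .
\end{aligned}
$$

An $\alpha$-consistent protocol must place $G_1$ first with probability at least $2/3-o(1)$. If the two distributions are exchanged, it must place $G_2$ first with probability at least $2/3-o(1)$.

Exchange them one block at a time. After conditioning on the unchanged block, Theorem 4 shows that each step changes the server's view by $o(1)$ in total variation. This is a contradiction. $\square$

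### A.4 Proof of Theorem 4

#### Standard tools

Function norms are taken with respect to the standard Gaussian measure $\gamma$. Write $f^{=j}$ for the degree-$j$ Hermite component of $f$, and

$$
T_\theta f(x)=\mathbb E_{g\sim\gamma}f(\theta x+\sqrt{1-\theta^2}\,g)=\sum_j\theta^jf^{=j}(x).
$$

We use four dimension-free facts.

- **(F1)** If $X$ is an $m\times d$ standard Gaussian matrix, then $\|X\|\le\sqrt m+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$. If $m\ge d$, its least singular value is at least $\sqrt m-\sqrt d-t$ with the same probability bound (Davidson and Szarek, 2001).
- **(F2)** If $\gamma(\mathcal B)\ge1/2$, then $\mathbb E_{z\sim\gamma}\exp(\operatorname{dist}(z,\mathcal B)^2/4)\le2$. In $\mathbb R^m$, also $\mathbb E\exp(c(|z|-\sqrt m)^2)\le2$ for an absolute $c>0$. Both follow from Gaussian concentration (Ledoux, 2001).
- **(F3)** For $1<p\le2\le q<\infty$, hypercontractivity gives $\|f^{=j}\|_2\le(p-1)^{-j/2}\|f\|_p$ and $\|f^{=j}\|_q\le(q-1)^{j/2}\|f^{=j}\|_2$ (Janson, 1997, Chapter 5).
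- **(F4)** For $1<p<\infty$, the map $t\mapsto T_{e^{-t}}$ extends to a holomorphic family of contractions on $L^p$ in the sector $|\arg t|<\frac\pi2(1-|2/p-1|)$ (Stein, 1970, Chapter III).

Below, $b$ and $c$ denote positive constants that may change from line to line. They depend only on fixed parameters, never on the dimension or the protocol.

#### Step 1: The input distributions

Fix a small $\delta>0$, depending on $\varepsilon$, and put $\ell=\lceil4/\beta\rceil$. For an integer $H\ge\delta^{-2}$, let

$$
L_i=\prod_{\substack{1\le j\le\ell\\ j\ne i}}\frac{1-H^j}{H^i-H^j},\qquad1\le i\le\ell .
$$

Lagrange interpolation gives $h(1)=\sum_iL_ih(H^i)$ for every polynomial $h$ of degree less than $\ell$. As $H\to\infty$, we have $L_1\to1$ and $L_i\to0$ for $i\ge2$.

Let $\sigma_0$ have mass $1$ at $1$ and mass $\max(-L_i,0)$ at $H^i$. Let $\sigma_1$ have mass $\max(L_i,0)$ at $H^i$. Divide both measures by their common total mass. They then have equal moments of orders below $\ell$. Fix $H$ large enough that $\sigma_0(1)\ge1-\delta$.

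For $v\in\{0,1\}$, define a probability distribution $\pi_v$ by $\pi_v(t)=\sigma_v(t)/t$ for $t\ge1$, with the remaining mass at zero. Both $\pi_v$ have mean $1$, their first $\ell$ moments agree, and

$$
\pi_0(1)\ge1-\delta,\qquad \pi_1(\{t>0\})\le\delta^2 .
$$

Set $k_0=H^\ell$ and fix $k\ge k_0$. Put

$$
n=\lceil d/\delta\rceil,\qquad m=\lfloor d/k\rfloor,\qquad\rho=\sqrt{1-\delta}.
$$

To sample $\mathcal D_v$, make the following independent choices.

1. In each of $n$ *slots*, draw $t\sim\pi_v$, a uniformly random set $T$ of $t$ clients, and $x\sim\gamma$ in $\mathbb R^d$. Assign to each $a\in T$ the row $\rho x+\sqrt\delta\,g_a$, with independent $g_a\sim\gamma$.
2. Assign to each client a number of *private* standard Gaussian rows, uniformly distributed on $\{m,\dots,2m-1\}$.

Let $Y_a$ consist of all rows assigned to client $a$. The client's input is only

$$
C_a=\frac kn\,Y_a^\top Y_a .
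$$

We verify part 1. Stack the $Y_a$ into a matrix $Y$, so that $C=Y^\top Y/n$. All assertions in the rest of this step hold with probability $1-o(1)$. By the law of large numbers, and since $2km\le2\delta n$, we have $\operatorname{Tr}C_a=(1+O(\delta))d$ for every $a$.

Under $\mathcal D_0$, at least $(1-2\delta)n$ slots have $t=1$. Their rows are independent standard Gaussians, so (F1) gives $C\succeq(1-O(\sqrt\delta))I$.

Under $\mathcal D_1$, at most $3\delta d$ slots are nonempty. Write $Y=Y'+Y''$, where $Y'$ contains the terms $\rho x$, and $Y''$ contains the noise and the private rows. Then

$$
\operatorname{rank}Y'\le3\delta d,\qquad\|Y'\|_F^2\le2nd,\qquad\|Y''\|_F^2\le4\delta nd .
$$

By Cauchy–Schwarz, $\operatorname{Tr}C^{1/2}=\|Y\|_*/\sqrt n=O(\sqrt\delta)\,d$. The implied constants in this step are absolute, so a sufficiently small $\delta$ proves part 1.

#### Step 2: What a message reveals about one row

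The next lemma controls the conditional law of a row. The fourth power of $\theta$ in its conclusion is what permits nearly quadratic messages.

**Lemma 3.** *Fix $L\ge1$ and $\theta_0\in(0,1)$. There are $p\in(1,2]$ and $b$ such that the following holds for all large $m$. Let $X$ be an $m\times d$ standard Gaussian matrix with $\Pr(\|X\|\le L\sqrt m)\ge3/4$. Let $\mathcal A\subseteq\{\|X\|\le L\sqrt m\}$ be an event determined by $X^\top X$, of probability at least $e^{-s}$. Let $f$ be the density, relative to $\gamma$, of a row of $X$ conditioned on $\mathcal A$. Then*

$$
\|T_\theta f\|_p\le b\exp(b\theta^4s/m)\qquad(0\le\theta\le\theta_0),
\tag{2}
$$

$$
\|f^{=2j}\|_2^2\le b^j\Big(1+\frac{s}{jm}\Big)^j\qquad(j\ge1).
\tag{3}
$$

*Proof.* Put $\tau=\sqrt{1-\theta^2}$. Write a standard Gaussian vector in $\mathbb R^m$ as $\sqrt m\,ru$, where $u$ is uniform on the unit sphere and independent of $r$. Let $\nu_X$ and $\bar\nu_X$ be the laws of $\theta X^\top u+\tau g$ and $\theta rX^\top u+\tau g$, respectively. Thus

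$$
\bar\nu_X=\mathcal N(0,\Sigma_X),\qquad\Sigma_X=\theta^2X^\top X/m+\tau^2I .
$$

We have $\mathbb E\nu_X=\gamma$. Since $\mathcal A$ is invariant under multiplication on the left by orthogonal matrices, $\mathbb E[\nu_X\mid\mathcal A]$ has density $T_\theta f$.

Suppose $\|X\|,\|X'\|\le L\sqrt m$. We claim that, for a sufficiently large constant $q$ and every $h\ge0$,

$$
\begin{aligned}
\nu_X(h)&\le b\,\bar\nu_X(h^q)^{1/q},\\
\bar\nu_X(h)&\le\exp\big(b\theta^4\|X-X'\|_F^2/m\big)\,\bar\nu_{X'}(h^q)^{1/q},\\
\bar\nu_{X'}(h)&\le b\,\nu_{X'}(h^q)^{1/q}.
\end{aligned}
\tag{4}
$$

For the first and third inequalities, use Hölder's inequality for a Gaussian shift:

$$
\mathbb Eh(y+\tau g)\le\exp\Big(\frac{|y-y'|^2}{2(q-1)\tau^2}\Big)\big(\mathbb Eh^q(y'+\tau g)\big)^{1/q}.
$$

Replacing $u$ by $ru$ causes a shift of length at most $L\sqrt m\,|r-1|$. The event $|r-1|\le2/\sqrt m$ has probability at least $1/2$, because $\mathbb E(r-1)^2\le\mathbb E(r^2-1)^2=2/m$. Averaging over $u$ and over this event proves the first inequality. For the third, apply the shift in the opposite direction and average over $u$ and all $r$. By (F2), the resulting exponential moment is bounded when $q$ is large.

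For the second inequality, let $\omega_i$ be the eigenvalues of $\Sigma_{X'}^{-1/2}\Sigma_X\Sigma_{X'}^{-1/2}$. They lie in a fixed compact subinterval of $(0,\infty)$, and

$$
\sum_i(\omega_i-1)^2\le\tau^{-4}\|\Sigma_X-\Sigma_{X'}\|_F^2\le b\theta^4\|X-X'\|_F^2/m .
$$

With $q'=q/(q-1)$, a Gaussian integral gives

$$
\int\Big(\frac{d\bar\nu_X}{d\bar\nu_{X'}}\Big)^{q'}d\bar\nu_{X'}
=\prod_i\omega_i^{-(q'-1)/2}\big(q'-(q'-1)\omega_i\big)^{-1/2}.
$$

For large $q$, the logarithm of each factor is smooth on that interval, and it vanishes at $1$ together with its derivative. It is therefore at most $b(\omega_i-1)^2$. Hölder's inequality completes the proof of (4).

Now take $h\ge0$ with $\|h\|_{q^3}=1$. By Markov's inequality, the set

$$
\mathcal B=\{X':\|X'\|\le L\sqrt m,\ \nu_{X'}(h^{q^3})\le4\}
$$

has probability at least $1/2$. Let $D(X)$ be the Frobenius distance from $X$ to $\mathcal B$. Chaining (4) gives

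$$
\nu_X(h)\le b\exp(b\theta^4D(X)^2/m)\qquad(X\in\mathcal A).
$$

By (F2), $\mathbb E[e^{D^2/4}\mid\mathcal A]\le2e^s$. Once $4b/m\le1$, Jensen's inequality yields

$$
\int h\,T_\theta f\,d\gamma\le b\,(2e^s)^{4b\theta^4/m}.
$$

Duality proves (2), with $p$ conjugate to $q^3$.

Finally, (F3) gives $\theta^{2j}\|f^{=2j}\|_2\le(p-1)^{-j}\|T_\theta f\|_p$. Choosing $\theta=\min\{\theta_0,(jm/s)^{1/4}\}$ proves (3). $\square$

#### Step 3: Discarding high degrees

Since (2) is available only for $p$ near one, we need polynomial approximation in $L^p$.

**Lemma 4.** *Fix $p\in(1,2]$ and $\theta\in(0,1)$. There are $b,c>0$ such that, for every integer $J\ge1$, there are scalars $w_0,\dots,w_J$ with $|w_j|\le b$ and*

$$
\Big\|T_\theta f-\sum_{j\le J}w_jf^{=j}\Big\|_p\le be^{-cJ}\|f\|_p
$$

*for all $f\in L^2(\gamma)$, in every dimension.*

*Proof.* By (F3), the series $T_zf=\sum_jz^jf^{=j}$ is holomorphic for $|z|<\sqrt{p-1}/2$, with $L^p$ norm at most $2\|f\|_p$. By (F4), it continues with the same bound to a sufficiently thin open rectangle $\Omega$ around $[0,\theta]$. We may take $\Omega$ inside the unit disc and depending only on $p$ and $\theta$.

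Let $\varphi$ map the unit disc conformally onto $\Omega$, with $\varphi(0)=0$ and $\varphi(r)=\theta$ for some $r\in(0,1)$. By Cauchy's estimate, the Taylor coefficients of $z\mapsto T_{\varphi(z)}f$ have norm at most $2\|f\|_p$. Truncating at degree $J$ and evaluating at $r$ therefore incurs an error of at most $2r^{J+1}\|f\|_p/(1-r)$.

The truncated value is $\sum_{j\le J}w_jf^{=j}$, where $w_j$ is the degree-$J$ Taylor polynomial of $\varphi^j$ evaluated at $r$. Since $|\varphi|\le1$, we have $|w_j|\le1/(1-r)$. $\square$

#### Step 4: The effect of one slot

Fix all the protocol's randomness, and encode its messages as strings of exactly $s=\lceil d^{2-\beta}\rceil+1$ bits. Single out one slot and condition on the contents of all the other slots.

For a given client, let $X$ consist of its private rows, together with the row from this slot if it receives one. Its message is now a function of $X^\top X$. Form an *augmented message* $M$ by appending the number $m'$ of rows of $X$ and the indicator of

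$$
\|X\|\le L\sqrt{m'},\qquad L=2+\sqrt{2k}.
$$

Augmenting messages can only increase total variation distances.

Let $K^\varnothing$ be the law of $M$ when the client receives no row from the slot. Let $K^x$ be its law when the client receives a row and the shared vector is $x$. Put $\bar K=\mathbb E_xK^x$. For signed measures on messages, $\|\cdot\|_1$ denotes the sum of absolute masses. Then

$$
\|\bar K-K^\varnothing\|_1\le2/m,
\tag{5}
$$

because in both cases $X$ is standard Gaussian given $m'$, and the law of $m'$ is only shifted by one.

**Lemma 5.** *For every set $U$ of clients,*

$$
\Big\|\mathbb E_x\bigotimes_{a\in U}(K_a^x-\bar K_a)\Big\|_1\le b\,d^{-\beta|U|/4}.
$$

*Proof.* We first work with one client. Expectations over $M$ are under $\bar K$. Let $f_M$ be the conditional density of the row received from the slot, given $M$. It is bounded and even. Bayes' rule gives

$$
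K^x(M)=\bar K(M)\,r_M(x),\qquad r_M=T_\rho f_M .
$$

In particular, $\mathbb E_Mr_M(x)=1$ for every $x$.

*Truncation.* Call $M$ *good* if it records $\|X\|\le L\sqrt{m'}$ and has probability at least $e^{-s}$ given $m'$. Write $\chi_M$ for the indicator that $M$ is good. By (F1), the other messages have total probability at most $e^{-m/2}+(2/e)^s$.

Lemma 3 applies to every good message, with $m'\in[m,2m]$ rows and $\theta_0=\sqrt\rho$. Put $B=b_0d^{1-\beta}$ for a large constant $b_0$, and define

$$
\tilde r_M=\chi_M\min(r_M,e^B).
$$

For good $M$, we have $\|r_M-\tilde r_M\|_1\le e^{-(p-1)B}\|r_M\|_p^p$. Thus (2) gives, for large $d$,

$$
\zeta:=\mathbb E_M\|r_M-\tilde r_M\|_1\le e^{-d^{1-\beta}}.
\tag{6}
$$

Define two functions of $(x,x')\in\mathbb R^{2d}$:

$$
Q=\mathbb E_M\,\chi_M\,(r_M-1)\otimes(r_M-1),\qquad
\tilde Q=\mathbb E_M\,(\tilde r_M-1)\otimes(\tilde r_M-1).
$$

Expanding the products, and using $0\le\tilde r_M\le\chi_Mr_M$ and $\mathbb E_Mr_M=1$, we obtain

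$$
\|Q-\tilde Q\|_1\le4\zeta,\qquad|\tilde Q|\le3+\min(e^B,|Q|).
\tag{7}
$$

Our aim is to prove

$$
\|\tilde Q\|_k\le b\,d^{-\beta/2}.
\tag{8}
$$

*High degrees.* On $\mathbb R^{2d}$ we have $Q=T_{\theta_0}Q_0$, where

$$
Q_0=\mathbb E_M\,\chi_M\,(T_{\theta_0}f_M-1)^{\otimes2}.
$$

By (2), $\|Q_0\|_p\le e^B$ if $b_0$ is large enough. Apply Lemma 4 with $J=\lceil b_1B\rceil$, for a sufficiently large constant $b_1$. It gives $Q=Q_{\rm lo}+Q_{\rm hi}$, where

$$
\|Q_{\rm hi}\|_1\le e^{-2kB},\qquad
Q_{\rm lo}=\sum_{\substack{i,j\ge1\\2i+2j\le J}}w_{2i+2j}\,\theta_0^{2i+2j}\,Q_{ij},
$$

and $Q_{ij}=\mathbb E_M\,\chi_M\,f_M^{=2i}\otimes f_M^{=2j}$.

*Low degrees.* View $Q_{jj}$ as the kernel of a positive semidefinite operator on the Hermite polynomials of degree $2j$. By (3), its trace is at most $b^j(1+s/(jm))^j$.

To bound its operator norm, take $h=h^{=2j}$ with $\|h\|_2=1$. Let $u,u'$ be independent uniform unit vectors in $\mathbb R^{m'}$. Given $M$, each row of $X$ has the law of $X^\top u$. Jensen's inequality gives

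$$
\mathbb E_M\Big(\int f_Mh\,d\gamma\Big)^2
\le\mathbb E\big[h(X^\top u)\,h(X^\top u')\big]
=\mathbb E\langle u,u'\rangle^{2j}
\le\Big(\frac{2j}m\Big)^j .
$$

Here $X^\top u$ and $X^\top u'$ are standard Gaussian vectors with correlation $\langle u,u'\rangle$. The last step uses the spherical moment $(2j-1)!!/\prod_{i=0}^{j-1}(m'+2i)$.

The squared Hilbert–Schmidt norm is at most the trace times the operator norm. For $j\le J=O(d^{1-\beta})$, this gives

$$
\|Q_{jj}\|_2^2\le b^j\Big(\frac jm+\frac s{m^2}\Big)^j\le(b\,d^{-\beta})^j .
$$

Cauchy–Schwarz over two independent messages shows that $\|Q_{ij}\|_2^2\le\|Q_{ii}\|_2\|Q_{jj}\|_2$. Hence (F3) gives, for large $d$,

$$
\|Q_{\rm lo}\|_{2k}\le b\sum_{i,j\ge1}(2k)^{i+j}(b\,d^{-\beta})^{(i+j)/4}\le b\,d^{-\beta/2}.
\tag{9}
$$

*Interpolation.* By (7),

$$
\|\tilde Q\|_{2k}\le3+\|Q_{\rm lo}\|_{2k}+\big(e^{(2k-1)B}\|Q_{\rm hi}\|_1\big)^{1/(2k)}\le b .
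$$

Thus $\tilde Q-Q_{\rm lo}$ has bounded $L^{2k}$ norm, while its $L^1$ norm is at most $4\zeta+e^{-2kB}$. By Hölder's inequality, its $L^k$ norm is at most $b\exp(-cd^{1-\beta})$. Together with (9), this proves (8).

*Combining the clients.* Replace each $r_{a,M}$ by $\tilde r_{a,M}$. For each fixed $x$, every tensor factor has $\ell_1$ norm at most $2$, before and after replacement. By (6), the total error is at most $k2^ke^{-d^{1-\beta}}$.

With independent $M_a\sim\bar K_a$, the Cauchy–Schwarz and Hölder inequalities give

$$
\Big(\mathbb E_{(M_a)}\Big|\mathbb E_x\prod_{a\in U}(\tilde r_{a,M_a}(x)-1)\Big|\Big)^2
\le\mathbb E_{x,x'}\prod_{a\in U}\tilde Q_a(x,x')
\le\prod_{a\in U}\|\tilde Q_a\|_k .
$$

The lemma now follows from (8). $\square$

#### Step 5: Changing the slots one at a time

Continue to condition on all the other slots. Given the set $T$ and the vector $x$ of the remaining slot, the augmented messages are independent. Their joint law given $T$ is therefore

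$$
\sum_{U\subseteq T}\Theta_U,\qquad
\Theta_U=\mathbb E_x\Big[\bigotimes_{a\in U}(K_a^x-K_a^\varnothing)\otimes\bigotimes_{a\notin U}K_a^\varnothing\Big].
$$

Expand each difference as $(K_a^x-\bar K_a)+(\bar K_a-K_a^\varnothing)$. By (5) and Lemma 5,

$$
\|\Theta_U\|_1\le b\,d^{-\beta|U|/4}.
$$

When $|T|\sim\pi_v$, the coefficient of $\Theta_U$ is

$$
\Pr(U\subseteq T)=\mathbb E_{t\sim\pi_v}\binom t{|U|}\Big/\binom k{|U|}.
$$

For $|U|\le\ell$, this coefficient is the same for $v=0$ and $v=1$, because the first $\ell$ moments agree. Switching one slot from $\pi_0$ to $\pi_1$ thus changes the law of the messages by at most

$$
2^kb\,d^{-\beta(\ell+1)/4}=O(d^{-1-\beta/4}).
$$

The bound is uniform in the contents of the other slots and in the protocol's randomness, so it persists after averaging over them. Switching all $n=O(d)$ slots transforms $\mathcal D_0$ into $\mathcal D_1$ and changes the server's view by $O(d^{-\beta/4})$. This proves part 2 and completes the proof of Theorem 4. $\square$
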